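# Optimal Generalization Bounds for Distribution Matching in Crowd Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The DM-Count method of Wang, Liu, Samaras and Hoai trains a crowd counter with a counting loss, an Optimal Transport (OT) loss and a Total Variation (TV) loss. For density maps with $n$ pixels, their bounds for the OT, TV and overall losses multiply the Rademacher complexity of one pixel by $n^2$. General vector-contraction inequalities lower this factor to $n^{3/2}$. We prove that it is at most a constant times $n$, with no logarithm and no additional assumption. We also show that no learning rule with outputs in the hypothesis class does better in the worst case, up to an absolute constant. The OT bound relies on the quadratic cost in the image plane. For arbitrary cost matrices, we show that the optimal exponent is $3/2$.

## 1 Introduction

A crowd counting network turns an image into a density map, whose sum estimates the number of people. The training data mark each person with a dot. Wang et al. [1] proposed to compare a prediction with the dots directly. Their method, DM-Count, penalizes the error in total mass, and compares the two normalized maps by OT and TV.

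The main theorem of [1] bounds the excess risk of the empirical minimizer in terms of $R_S(\mathcal H)$, the Rademacher complexity of one output pixel. The coefficient has order $n$ for the counting loss and order $n^2$ for the other losses. This suggests that distribution matching needs much more data at high resolution than counting does. Later work has used the OT bound as a baseline when arguing for other losses [2].

Two things obstruct a linear bound. The transport plan couples all pixels, and so does the normalization. Treating the loss as a generic Lipschitz function of $n$ outputs therefore loses a factor $\sqrt n$. We remove this factor, with the following contributions.

- We prove bounds linear in $n$ for the OT, TV and overall losses. They also cover entropic OT, uniformly in the regularization parameter.
- We prove matching minimax lower bounds for every choice of loss weights.
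- We show that for arbitrary transport costs the exponent $3/2$ is sufficient and cannot be lowered.

## 2 Previous Work

### 2.1 Generalization Bounds for Vector-Valued Outputs

The closest result is Theorem 2 of [1], and we know of no published improvement of it. Frogner et al. [3] bounded the excess Wasserstein risk of softmax predictors by $O(n)$ times the complexity of the logits. Here the logits would be the logarithms of the pixel values. The logarithm has slope $n$ at $1/n$, so this route gives $n^2$ again, and it fails when pixels can vanish.

Maurer's vector-contraction inequality [4] gives order $n^{3/2}$, as we record in Theorem 3.a). The inequality of Foster and Rakhlin [5] gives the same power up to logarithms. Chain rules for composite classes appear in [6, 7]. They involve an additional complexity term for difference quotients.

Our proofs start from the sign-replacement step of [4]. For the TV loss we combine it with a selection rule borrowed from contention resolution [8, 9]. Our lower bound for arbitrary costs builds on the link between locally decodable codes and slow uniform convergence found by Briët, Dvir and Gopi [10].

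### 2.2 Optimal Transport

Let $\mathbf C$ be an $n\times n$ cost matrix with entries in $[0,C_\infty]$. For probability vectors $\mu,\nu$ and $\varepsilon\ge0$, set
$$\mathcal W(\mu,\nu)=\min_\gamma\ \langle \mathbf C,\gamma\rangle+\varepsilon\,\mathrm{KL}(\gamma\,\|\,\mu\otimes\nu),$$
where $\gamma$ ranges over couplings of $\mu$ and $\nu$. Then $0\le\mathcal W\le C_\infty$. The analysis in [1] concerns $\varepsilon=0$. We use the semi-dual formula [11]
$$\mathcal W(\mu,\nu)=\sup_{\alpha\in\mathbb R^n}\ \langle\alpha,\mu\rangle+\langle\beta_\alpha,\nu\rangle,\tag{1}$$
where
$$\beta_\alpha(j)=\begin{cases}\min_i\,(\mathbf C_{ij}-\alpha_i),&\varepsilon=0,\\ -\varepsilon\log\sum_i\mu_i\,e^{(\alpha_i-\mathbf C_{ij})/\varepsilon},&\varepsilon>0.\end{cases}$$

For the quadratic cost, $\beta_\alpha$ is a quadratic minus a convex function. This fact underlies the fast rates for estimating one transport cost from samples [12, 13]. Multiscale expansions of dual potentials were used in [14]. We combine these two ideas through the hierarchical basis [15].

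## 3 The Losses of DM-Count

Let $\mathbf z\in\mathbb R_+^n$ be an annotation and $\hat{\mathbf z}\in\mathbb R^n_+$ a prediction, both nonzero. Write $p=\mathbf z/\|\mathbf z\|_1$ and $q=\hat{\mathbf z}/\|\hat{\mathbf z}\|_1$. The following losses are from [1].

**The Counting Loss.** This is $\ell_C(\mathbf z,\hat{\mathbf z})=\big|\|\mathbf z\|_1-\|\hat{\mathbf z}\|_1\big|$.

**The Optimal Transport Loss.** This is $\ell_{OT}(\mathbf z,\hat{\mathbf z})=\mathcal W(p,q)$ with $\mathbf C_{ij}=\|x_i-x_j\|_2^2$. The pixel positions $x_i$ lie in a planar rectangle, and $C_\infty$ is its squared diagonal. For a full pixel grid, $C_\infty$ is the largest entry of $\mathbf C$.

**The Total Variation Loss.** This is
$$\ell_{TV}(\mathbf z,\hat{\mathbf z})=\tfrac12\|p-q\|_1=1-\sum_i\min(p_i,q_i).\tag{2}$$

**The Overall Objective.** This is $\ell=\ell_C+\lambda_1\ell_{OT}+\lambda_2\|\mathbf z\|_1\ell_{TV}$, with $\lambda_1,\lambda_2\ge0$.

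## 4 Generalization Bounds and Their Optimality

We state and discuss the results here and prove them in the supplementary material.

Let $\mathcal H$ be a class of nonnegative functions of the image, and let $\mathcal F\subseteq\mathcal H^n$. Let $S=\{(I_k,\mathbf z_k)\}_{k=1}^K$ be an i.i.d. sample from a distribution $\mathcal D$. With independent uniform signs $\sigma_k$, define
$$R_S(\mathcal H)=\frac1K\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_k\sigma_kh(I_k).$$
For a loss $\ell_\Delta$, the excess risk of $f$ is
$$\mathcal E_\Delta(f)=\mathbb E_{\mathcal D}\,\ell_\Delta(\mathbf z,f(I))-\min_{f'\in\mathcal F}\mathbb E_{\mathcal D}\,\ell_\Delta(\mathbf z,f'(I)),$$
and $f^S_\Delta$ is an empirical risk minimizer over $\mathcal F$. We omit the subscript for the overall loss. We assume that minimizers exist and that suprema are measurable.

### 4.1 Upper Bounds Linear in the Number of Pixels

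**Theorem 1.** *Suppose that $0<\|\mathbf z\|_1\le N$, $\|f(I)\|_1\ge m>0$ and $\ell_C(\mathbf z,f(I))\le B$ for all $f\in\mathcal F$ and $(I,\mathbf z)\sim\mathcal D$. Fix $\varepsilon\ge0$ and $0<\delta<1$, and put $\zeta=5\sqrt{2\log(8/\delta)/K}$. Each of the following holds with probability at least $1-\delta$.*

*a) For the counting loss,*
$$\mathcal E_C(f_C^S)\le 2nR_S(\mathcal H)+B\zeta.$$

*b) For the OT loss,*
$$\mathcal E_{OT}(f_{OT}^S)\le \frac{62\,C_\infty}{m}\,nR_S(\mathcal H)+C_\infty\zeta.$$

*c) For the TV loss,*
$$\mathcal E_{TV}(f_{TV}^S)\le \frac{24}{m}\,nR_S(\mathcal H)+\zeta.$$

*d) For the overall loss,*
$$\mathcal E(f^S)\le\Big(2+\frac{62\lambda_1C_\infty+24\lambda_2N}{m}\Big)nR_S(\mathcal H)+(B+\lambda_1C_\infty+\lambda_2N)\zeta.$$

*The expected excess risks satisfy the same bounds with $\zeta=0$ and with $\mathbb E R_S(\mathcal H)$ in place of $R_S(\mathcal H)$.*

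The setting of [1] is $m=1$, $\varepsilon=0$ and $\mathcal F=\mathcal H^n$. Part a) is their bound, included for completeness. Parts b) and c) replace their coefficients $4C_\infty n^2$ and $n^2$ by $62C_\infty n$ and $24n$. Both are smaller for every $n\ge25$.

The improvement changes the conclusion about resolution. Fix the image rectangle, and suppose that each pixel value is $g(I)/n$, where $g$ belongs to a fixed class $\mathcal G$ of local densities. Then $nR_S(\mathcal H)=R_S(\mathcal G)$, so Theorem 1 does not depend on $n$. In this scaling the bounds of [1] grow like $n$, and those from vector contraction grow like $\sqrt n$.

### 4.2 Matching Lower Bounds

A *learning rule* is any possibly randomized map from samples to $\mathcal F$. In the lower bounds we take $\varepsilon=0$.

**Theorem 2.** *Let the pixels form an $n_1\times n_2$ grid with $n_1\ge n_2\ge2$ and $n_1$ even. Let $K\ge1$, $m,N>0$ and $0<\rho\le m/32$. There is a class $\mathcal H$ with the following properties.*

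*a) Every $f\in\mathcal F=\mathcal H^n$ has $\|f(I)\|_1\ge m$, and $nR_S(\mathcal H)\le\rho$ for every sample.*

*b) Fix $\lambda_0,\lambda_1,\lambda_2\ge0$ and a learning rule. For some $\mathcal D$ with $\|\mathbf z\|_1=N$, the expected excess risk of the rule under the loss $\lambda_0\ell_C+\lambda_1\ell_{OT}+\lambda_2\|\mathbf z\|_1\ell_{TV}$ is at least*
$$2^{-10}\Big(\lambda_0+\frac{\lambda_1C_\infty+\lambda_2N}{m}\Big)\rho.$$

Suitable weights give each of the four losses. Hence every coefficient of $R_S(\mathcal H)$ in Theorem 1 is optimal up to an absolute constant. This is a worst-case statement, and the hard class depends on $K$. The annotation in the proof is $2N/n$ times a binary map, so it is a true dot map when $N=n/2$. We do not claim the lower bound for sparser binary maps.

### 4.3 Arbitrary Transport Costs

The bound in Theorem 1.b) mentions the cost only through $C_\infty$. It nevertheless fails for general cost matrices.

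**Theorem 3.**

*a) For any cost matrix with entries in $[0,C_\infty]$, Theorem 1.b) holds with $2\sqrt2\,n^{3/2}$ in place of $62n$.*

*b) For every $0<\gamma<1$ there are arbitrarily large $n$, a cost matrix in $\{0,1\}^{n\times n}$, a sample size $K$, and classes $\mathcal F\subseteq\mathcal H^n$ with constant mass $\|f(I)\|_1=m$, such that the following holds. For every learning rule $\hat f$, some $\mathcal D$ with binary annotations satisfies*
$$\mathbb E\,\mathcal E_{OT}(\hat f)\ \ge\ \frac{n^{3/2-\gamma}}{m}\,\sup_SR_S(\mathcal H)\ >\ 0.$$

Part a) is a direct application of Maurer's argument [4]. It also applies to TV, which is OT with cost $\mathbf 1\{i\ne j\}$. Part b) shows that any bound with a smaller exponent must use the structure of the cost.

## 5 Conclusion

All losses of DM-Count have generalization bounds linear in the number of pixels, and this order is optimal. In this respect, matching distributions is no harder than counting. For general transport costs the exponent rises to $3/2$. Our results concern the exact and the entropic transport costs, and do not cover the error from stopping Sinkhorn's algorithm early.

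## Supplementary Material: Proofs

### A Standard Tools

Write $R_S(\ell\circ\mathcal F)=\frac1K\mathbb E\sup_f\sum_k\sigma_k\ell(\mathbf z_k,f(I_k))$. The letters $\sigma,\tau,\tau'$ denote independent uniform signs. We use three known facts.

- **(F1)** [16, Theorems 26.3 and 26.5]. If $0\le\ell\le c$, the excess risk of the empirical minimizer has mean at most $2\,\mathbb ER_S(\ell\circ\mathcal F)$. With probability at least $1-\delta$, it is at most $2R_S(\ell\circ\mathcal F)+c\zeta$.
- **(F2)** [17]. For square-summable $(c_j)$, we have $\mathbb E|\sum_j\tau_jc_j|\ge(\frac12\sum_jc_j^2)^{1/2}$.
- **(F3)** [16, Lemma 26.8]. A finite class with values in $[0,t]$ has $R_S(\mathcal H)\le t\sqrt{2\log|\mathcal H|/K}$.

When bounding $R_S(\ell\circ\mathcal F)$ we may assume that $\mathcal F$ is finite, by keeping one near-maximizer for each sign vector. The next lemma is the replacement step of [4].

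**Lemma 1.** *Let $A,\psi$ be real functions on a finite set. Let $Y$ be an integrable random function on that set with the same law as $-Y$. If $|\psi(f)-\psi(f')|\le\mathbb E|Y(f)-Y(f')|$ for all $f,f'$, then*
$$\mathbb E\max(A+\sigma\psi)\le\mathbb E\max(A+Y).$$

*Proof.* Let $f$ and $f'$ maximize $A+\psi$ and $A-\psi$. Twice the left side equals
$$A(f)+A(f')+\psi(f)-\psi(f')\le\mathbb E\big[A(f)+A(f')+|Y(f)-Y(f')|\big].$$
The expression in brackets is at most $\max(A+Y)+\max(A-Y)$. These two maxima have the same law. ∎

Applying the lemma to one sign at a time gives the contraction principle. For functions $v_k$ and numbers $|c_k|\le c$,
$$\mathbb E\max\sum_k\sigma_kc_kv_k\le c\,\mathbb E\max\sum_k\sigma_kv_k.\tag{3}$$

**Lemma 2.** *Let $\xi$ be a symmetric random vector in $[-L,L]^n$. Suppose that*
$$|\ell(\mathbf z,a)-\ell(\mathbf z,a')|\le\mathbb E|\langle\xi,a-a'\rangle|$$
*for all $\mathbf z$ and all $a,a'\in\mathbb R_+^n$ of mass at least $m$. Then $R_S(\ell\circ\mathcal F)\le LnR_S(\mathcal H)$.*

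*Proof.* Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi$. Applying Lemma 1 to each sign in turn gives
$$KR_S(\ell\circ\mathcal F)\le\mathbb E\max_f\sum_k\langle\xi_k,f(I_k)\rangle\le\sum_i\mathbb E\max_f\sum_k\xi_{ki}f_i(I_k).$$
For fixed $i$, the sequence $(\xi_{ki})_k$ has the law of $(\sigma_k|\xi_{ki}|)_k$. Now apply (3). ∎

### B The OT Loss

Let $a,a'$ have mass at least $m$, with normalizations $q,q'$. By (1), the two losses differ by at most $\sup_\alpha|\langle\beta_\alpha,q-q'\rangle|$.

Subtract a constant from the potential by setting $g_\alpha=\beta_\alpha-\langle\beta_\alpha,q'\rangle$. Then $\langle g_\alpha,a'\rangle=0$, so $\langle\beta_\alpha,q-q'\rangle=\langle g_\alpha,a-a'\rangle/\|a\|_1$. Therefore
$$|\ell_{OT}(\mathbf z,a)-\ell_{OT}(\mathbf z,a')|\le\frac1m\sup_\alpha|\langle g_\alpha,a-a'\rangle|.\tag{4}$$
The minimum and the soft minimum in (1) are $1$-Lipschitz in the sup norm. So $\beta_\alpha$ has oscillation at most $C_\infty$, and $|g_\alpha|\le C_\infty$.

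**Proof of Theorem 3.a).** We have $\|g_\alpha\|_2\le C_\infty\sqrt n$. By (4) and (F2), Lemma 2 applies with $\xi_i=\sqrt{2n}\,C_\infty\tau_i/m$. Conclude by (F1). ∎

For the quadratic cost, we give $\xi$ spatially correlated coordinates.

**Lemma 3.** *For the planar quadratic cost, $\ell_{OT}$ satisfies the hypothesis of Lemma 2 with $L=31C_\infty/m$.*

*Proof.* Let the rectangle be $[0,b_1]\times[0,b_2]$, so that $b_1^2+b_2^2=C_\infty$. Extend $g=g_\alpha$ to all points $y$ of the rectangle by using $\|x_i-y\|_2^2$ in place of $\mathbf C_{ij}$. We still have $|g|\le C_\infty$. Moreover,
$$g(y)=\|y\|_2^2-u(y),$$
where $u$ is a maximum or a log-sum-exp of affine functions with gradients $2x_i$. Thus $u$ is convex, and its slopes in coordinate direction $e\in\{1,2\}$ lie in $[0,2b_e]$.

*Expansion.* Stage $0$ interpolates $g$ bilinearly from the four corners. For $j=0,1,\dots$, stage $(j,1)$ refines the interpolation grid from $2^j\times2^j$ equal cells to $2^{j+1}\times2^j$ cells. Stage $(j,2)$ then refines it to $2^{j+1}\times2^{j+1}$ cells.

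Let $V_r$ be the set of nodes added at stage $r$. For $v\in V_r$, let $\Lambda_v$ be the piecewise bilinear hat function of $v$ on the grid of that stage. Then $\Lambda_v\ge0$ and $\sum_{v\in V_r}\Lambda_v\le1$. The interpolants converge uniformly, so
$$g=\sum_r\sum_{v\in V_r}\theta_v\Lambda_v.$$

*Coefficients.* At stage $0$ we have $\theta_v=g(v)$, so the coefficient vector has Euclidean norm at most $A_0:=2C_\infty$.

At stage $(j,e)$, a new node $v$ is the midpoint of an old edge $[v^-,v^+]$ of length $h=b_e2^{-j}$. Its coefficient is
$$\theta_v=g(v)-\tfrac12\big(g(v^-)+g(v^+)\big)=d_v-h^2/4,$$
where $d_v=\frac12\big(u(v^-)+u(v^+)\big)-u(v)\ge0$.

The number $d_v$ is $h/4$ times the increase in the chord slope of $u$ from the first half of the edge to the second. Along one grid line, these slopes are nondecreasing and lie in $[0,2b_e]$. Hence $\sum d_v\le hb_e/2$ over the $2^j$ new nodes of that line, and
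$$\sum\theta_v^2\le\Big(\sum d_v\Big)^2+\frac{2^jh^4}{16}\le\frac5{16}\,b_e^4\,4^{-j}.$$
There are at most $2^{j+1}+1\le3\cdot2^j$ such lines. So the coefficient vector of stage $(j,e)$ has norm at most $A_{(j,e)}:=b_e^2\,2^{-j/2}$.

*The random vector.* Put $\omega_r=A_r^{2/3}$ and $\Omega=\sum_r\omega_r$. By concavity, $b_1^{4/3}+b_2^{4/3}\le2^{1/3}C_\infty^{2/3}$. Thus
$$\Omega\le\Big(2^{2/3}+\frac{2^{1/3}}{1-2^{-1/3}}\Big)C_\infty^{2/3}\le7.7\,C_\infty^{2/3}.$$
Define
$$\xi_i=\frac{\sqrt{2\Omega}}m\sum_r\omega_r\sum_{v\in V_r}\tau_v\Lambda_v(x_i).$$
This vector is symmetric, and $|\xi_i|\le\sqrt2\,\Omega^{3/2}/m\le31C_\infty/m$.

Let $D_v=\sum_i\Lambda_v(x_i)(a_i-a_i')$. Since $\sum_rA_r^2/\omega_r^2=\Omega$, the Cauchy–Schwarz inequality and (F2) give
$$|\langle g,a-a'\rangle|=\Big|\sum_r\sum_{v\in V_r}\theta_vD_v\Big|\le\sqrt\Omega\,\Big(\sum_r\omega_r^2\sum_{v\in V_r}D_v^2\Big)^{1/2}\le m\,\mathbb E|\langle\xi,a-a'\rangle|.$$
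The vector $\xi$ does not depend on $\alpha$ or $\mathbf z$, so (4) completes the proof. ∎

### C The TV Loss

Each term of (2) depends on one pixel and on the total mass. Its sensitivity to the total mass is proportional to $p_i$, and these weights sum to one. The next lemma uses this to pay for the total mass only once.

**Lemma 4.** *Let $J\subseteq\{1,\dots,K\}\times\{1,\dots,n\}$. Let $p_{ki}>0$ for $(k,i)\in J$, with $\sum_{i:(k,i)\in J}p_{ki}\le1$ for each $k$. Let $s_k,h_{ki},\phi_{ki}$ be real functions on a finite set, such that for $(k,i)\in J$ and all $f,f'$,*
$$|\phi_{ki}(f)-\phi_{ki}(f')|\le p_{ki}|s_k(f)-s_k(f')|+|h_{ki}(f)-h_{ki}(f')|.$$
*Then*
$$\mathbb E\max\sum_{(k,i)\in J}\sigma_k\phi_{ki}\ \le\ 8\,\mathbb E\max\sum_k\sigma_ks_k+4\sum_i\mathbb E\max\sum_k\sigma_kh_{ki}.$$

*Proof.* We select at most one term for each $k$ at random, and linearize each term at the moment it is selected.

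*Selection.* List $J$ as $(k_r,i_r)$, $r=1,\dots,M$, in nonincreasing order of weight. Write $p_r,\phi_r,h_r$ for the objects attached to the $r$-th pair. Put $t_0=1$ and $t_r=p_r/2$. Take independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, independent of all signs, and define
$$e_{i,r}=\mathbf 1\{U_i\le t_r\}/t_r.$$
Let $\mathcal G_r$ be the $\sigma$-field generated by all $e_{i,l}$ with $l\le r$. Since $t_r$ is nonincreasing, each sequence $(e_{i,r})_r$ is a martingale of mean one for this filtration.

Call $r$ *active* if $U_{i_r}\le t_r$. Say that $r$ *wins* if it is the first active index among those $l$ with $k_l=k_r$. This event belongs to $\mathcal G_r$. Pairs with the same $k$ have different $i$, so its probability is
$$\pi_r=t_r\prod_{l<r:\ k_l=k_r}(1-t_l)\ \ge\ t_r/2.$$
Set $w_r=\mathbf 1\{r\text{ wins}\}/\pi_r$ and $c_r=t_rw_r$. Then
$$\mathbb Ew_r=1,\qquad0\le c_r\le2,\qquad w_r=c_r\,e_{i_r,r}.$$

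*Interpolation.* For $0\le r\le M$, define the random function
$$X_r=\sum_{l>r}\sigma_{k_l}\,\mathbb E[w_l\mid\mathcal G_r]\,\phi_l+\sum_{l\le r}c_l\big(4\tau_ls_{k_l}+2\tau_l'\,e_{i_l,r}\,h_l\big).$$
The left side of the lemma equals $\mathbb E\max X_0$. We claim that $\mathbb E\max X_{r-1}\le\mathbb E\max X_r$.

Let $X_r'$ be $X_r$ with its term $l=r$ replaced by $\sigma_{k_r}w_r\phi_r$. For $l<r$, the variable $c_l$ is $\mathcal G_{r-1}$-measurable. By the martingale and tower properties, the conditional mean of $X'_r$ given $\mathcal G_{r-1}$ and all signs is $X_{r-1}$. Jensen's inequality gives
$$\mathbb E\max X_{r-1}\le\mathbb E\max X_r'.$$

Now condition on $\mathcal G_r$. If $r$ does not win, then $X_r'=X_r$. If $r$ wins, then $\mathbb E[w_l\mid\mathcal G_r]=0$ for all $l>r$ with $k_l=k_r$. In that case $\sigma_{k_r}$ occurs in $X_r'$ only in the term $\sigma_{k_r}w_r\phi_r$. Condition also on the other signs in $X'_r$, and apply Lemma 1 with $\psi=w_r\phi_r$ and
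$$Y=2w_r\big(\tau_rp_rs_{k_r}+\tau_r'h_r\big)=c_r\big(4\tau_rs_{k_r}+2\tau_r'\,e_{i_r,r}\,h_r\big).$$
Its hypothesis holds because $2\,\mathbb E|\tau x+\tau'y|=2\max(|x|,|y|)\ge|x|+|y|$. Thus $\mathbb E\max X_r'\le\mathbb E\max X_r$, which proves the claim.

*The final function.* We have
$$\max X_M\le\max\sum_l4c_l\tau_ls_{k_l}+\sum_ie_{i,M}\max\sum_{l:\ i_l=i}2c_l\tau_l'h_l.$$
Condition on $\mathcal G_M$. For each $k$, at most one $l$ with $k_l=k$ has $c_l\neq0$. By (3), the first term has conditional mean at most $8\,\mathbb E\max\sum_k\sigma_ks_k$. Again by (3), the $i$-th maximum in the second term has conditional mean at most $4\,\mathbb E\max\sum_k\sigma_kh_{ki}$. Since $\mathbb Ee_{i,M}=1$, the lemma follows. ∎

### D Proof of Theorem 1

By (F1), it suffices to bound the Rademacher complexity of each loss class.

a) Lemma 2 with $\xi=(\tau,\dots,\tau)$ gives $R_S(\ell_C\circ\mathcal F)\le nR_S(\mathcal H)$.

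b) Lemmas 2 and 3 give $R_S(\ell_{OT}\circ\mathcal F)\le31C_\infty nR_S(\mathcal H)/m$.

c) Let $p_{ki}=z_{ki}/\|\mathbf z_k\|_1$, and let $J$ be the set of pairs with $p_{ki}>0$. Put
$$s_k(f)=\|f(I_k)\|_1,\qquad h_{ki}(f)=f_i(I_k),\qquad\phi_{ki}=-m\min(p_{ki},\,h_{ki}/s_k).$$
On $\{s\ge m,\ h\ge0\}$, the function $\min(p,h/s)$ is $1/m$-Lipschitz in $h$. Its derivative in $s$ is zero where $h/s>p$, and has absolute value $h/s^2\le p/m$ where $h/s<p$. So it is $p/m$-Lipschitz in $s$, and Lemma 4 applies.

Since $s_k=\sum_ih_{ki}$, we have $\mathbb E\max\sum_k\sigma_ks_k\le nKR_S(\mathcal H)$. By (2) and Lemma 4,
$$R_S(\ell_{TV}\circ\mathcal F)\le(8+4)\,nR_S(\mathcal H)/m.$$

d) Rademacher complexity is subadditive. By (3), the factors $\|\mathbf z_k\|_1\le N$ multiply the bound in c) by at most $N$. Finally, $0\le\ell\le B+\lambda_1C_\infty+\lambda_2N$. ∎

### E Proof of Theorem 2

*The loss.* Take unit grid spacing. Let $u$ be uniform on all pixels, and let $p$ be uniform on the left half, that is, on the first $n_1/2$ of the $n_1$ columns. Every image has the annotation $\mathbf z=Np$. The loss of a prediction $a$ is then $\lambda_0|N-\|a\|_1|+G(a/\|a\|_1)$, where
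$$G(q)=\lambda_1\mathcal W(p,q)+\tfrac12\lambda_2N\|p-q\|_1.$$
Put $\Gamma=\lambda_1C_\infty+\lambda_2N$. The function $G$ is convex and $G(p)=0$. By (1) and the oscillation bound in Section B,
$$|G(q)-G(q')|\le\tfrac12\Gamma\|q-q'\|_1.$$
The means of $p$ and $u$ are $n_1/4$ apart, so Jensen's inequality gives $\mathcal W(p,u)\ge n_1^2/16\ge C_\infty/32$. Also $\|p-u\|_1=1$. Hence $G(u)\ge\Gamma/32$.

*The class.* Let $\eta=\rho/(4m)\le1/128$. Choose $M\in\{2m,4m\}$ with $N\notin[(1-\eta)M,(1+\eta)M]$. This is possible because the two intervals are disjoint. The images are the pairs $(j,\omega)$ with $1\le j\le2K$ and $\omega=\pm1$. Let
$$\mathcal H=\Big\{(j,\omega)\mapsto\tfrac Mn(1+\eta\,\omega\,b_j)\ :\ b\in\{\pm1\}^{2K}\Big\}.$$
All predicted masses are at least $(1-\eta)M\ge m$, and $nR_S(\mathcal H)\le M\eta\le\rho$. This proves a).

An element $f\in\mathcal H^n$ is given by vectors $v_1,\dots,v_{2K}\in\{\pm1\}^n$, through $f(j,\omega)=\frac Mn(\mathbf 1+\eta\omega v_j)$. Let $L(v)$ be the loss of $\frac Mn(\mathbf 1+\eta v)$, and let $L^*$ be the minimum of $L$ over $\{\pm1\}^n$.

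*The best prediction.* One of $v=\pm\mathbf 1$ improves on $L(0)$ by $\lambda_0M\eta$. The vector equal to $+1$ on the left half and $-1$ on the right half keeps the mass at $M$, and has normalization $(1-\eta)u+\eta p$. By convexity, it improves on $L(0)$ by at least $\eta G(u)$. Averaging the two estimates gives
$$L(0)-L^*\ge\lambda_0m\eta+\eta\Gamma/64.\tag{5}$$

*A prediction with a random sign.* Fix $v\in\{\pm1\}^n$ with coordinate average $\bar v$. Let $q_\pm$ be the normalizations of $\mathbf 1\pm\eta v$. Direct computation gives
$$u=\frac{1+\eta\bar v}2\,q_++\frac{1-\eta\bar v}2\,q_-,\qquad\|q_\pm-u\|_1=\frac{\eta(1-\bar v^2)}{1\pm\eta\bar v}\le2\eta.$$
By convexity and the Lipschitz bound,
$$G(u)\le\frac{G(q_+)+G(q_-)}2+\frac\eta2\,|G(q_+)-G(q_-)|\le\frac{G(q_+)+G(q_-)}2+\Gamma\eta^2.$$
By the choice of $M$, the counting loss is affine on the range of possible masses. Hence $\frac12(L(v)+L(-v))\ge L(0)-\Gamma\eta^2$. Together with (5) and $\eta\le1/128$, this gives
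$$\tfrac12\big(L(v)+L(-v)\big)-L^*\ge\eta(\lambda_0m+\Gamma)/128.\tag{6}$$

*The distribution.* We finish with the usual no-free-lunch argument. Draw $\omega\in\{\pm1\}^{2K}$ uniformly. Let $\mathcal D_\omega$ choose $j$ uniformly and output the image $(j,\omega_j)$. The excess risk of $f$ is
$$\frac1{2K}\sum_j\big(L(\omega_jv_j)-L^*\big),$$
and every term is nonnegative. At least $K$ indices $j$ are missing from the sample. For each of them, $\omega_j$ is uniform given the sample and the output of the rule. By (6), the expected excess risk averaged over $\omega$ is at least
$$\eta(\lambda_0m+\Gamma)/256=2^{-10}(\lambda_0+\Gamma/m)\rho.$$
Some $\omega$ attains at least this average, which proves b). ∎

### F Proof of Theorem 3.b)

The predictions will be Reed–Muller codewords. Each annotation will make the transport problem carry out the local decoding of one symbol.

Fix $d$ with $7/(d+2)<\gamma$, and let $t$ be a large prime. Constants $c_d,C_d>0$ depend only on $d$. For $c\in\mathbb F_t$, let $[c]\in\{0,\dots,t-1\}$ be its integer representative. Let $\mathcal P$ be the space of polynomials on $\mathbb F_t^d$ of total degree at most $t-2$. Put
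$$A=\{0,\dots,\lfloor(t-2)/d\rfloor\}^d,\qquad K=\lfloor|A|/2\rfloor\ge c_dt^d.$$
By Lagrange interpolation, every function $A\to\mathbb F_t$ extends to a member of $\mathcal P$.

*Sums along lines.* For $a\in A$ and $w=(w_2,\dots,w_d)\in\mathbb F_t^{d-1}$, define the integer
$$\Sigma_{a,w}(P)=t+\sum_{\lambda\in\mathbb F_t\setminus\{0\}}\big[P(a+\lambda(1,w))\big].$$
It lies in $\{0,\dots,t^2-1\}$. Restriction to a line is a linear surjection from $\mathcal P$ onto the univariate polynomials of degree at most $t-2$. Each of these polynomials sums to zero over $\mathbb F_t$. So if $P$ is uniform subject to $P(a)=c$, then the law of $\Sigma_{a,w}(P)$ depends only on $c$, and $\Sigma_{a,w}(P)\equiv-c\pmod t$. For such $P$, write
$$g_\theta(c)=\mathbb E\min\big(\theta,\Sigma_{a,w}(P)\big).$$

For integers $x$ and $\theta$,
$$2\min(\theta,x)-\min(\theta-1,x)-\min(\theta+1,x)=\mathbf 1\{x=\theta\}.$$
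Sum this over $\theta=t-1,2t-1,\dots,t^2-1$, set $x=\Sigma_{a,w}(P)$, and take expectations. This writes $\mathbf 1\{c=1\}$ as a linear combination of the functions $g_\theta(c)$, with coefficients of total absolute value $4t$. Hence some integer $\theta\in[0,t^2]$ has $|g_\theta(1)-g_\theta(0)|\ge1/(4t)$. Fix this $\theta$ and write $g=g_\theta$. Then
$$\max_cg(c)-\frac1t\sum_cg(c)\ge\frac1{4t^2}.\tag{7}$$

*The cost matrix.* Columns carry predicted mass. They are indexed by $(j,x)$ with $0\le j\le d$ and $x\in\mathbb F_t^d$. For $P\in\mathcal P$, let $y(P)$ put mass $t-[P(x)]$ on $(0,x)$, mass $[P(x)]$ on $(1,x)$, and mass $t$ on $(j,x)$ for $j\ge2$. Its total mass is $m=dt^{d+1}$.

Rows carry dots. Each row has cost $0$ to its *free* columns and cost $1$ to all others. There are three kinds of rows.

- For each $2\le j\le d$ and each ordered pair $x,x'$ that agree outside coordinate $j$, there are $t$ *link* rows. Their free columns are $(j-1,x)$ and $(j,x')$.
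- For each $w\in\mathbb F_t^{d-1}$, there are $\theta$ *end* rows. Their free columns are $(d,(c,w))$ for $c\in\mathbb F_t$.
- There are $m$ *idle* rows with no free column.

The number $n$ of rows satisfies $t^{d+2}\le n\le2dt^{d+2}$. We add columns of zero mass to make the matrix square.

*The annotations.* Fix $a\in A$. Each $x$ with $x_1\ne a_1$ has a unique form $x=a+\lambda(1,w)$ with $\lambda\neq0$. Set
$$x^{(j)}=(x_1,w_2,\dots,w_j,x_{j+1},\dots,x_d).$$
The columns $(j,x^{(j)})$, $1\le j\le d$, form a path from $(1,x)$ to $(d,(x_1,w))$. These paths are disjoint, because each map $x\mapsto x^{(j)}$ is injective.

Let $\mathbf z_a$ have a dot on every link row that joins consecutive columns of one of these paths, and on every end row. This uses at most $m$ dots. Put dots on idle rows until the total is $m$.

Any partial transport extends to a coupling. So $\ell_{OT}(\mathbf z_a,y(P))$ equals $1-F/m$, where $F$ is the largest mass that can be moved at zero cost.

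The zero-cost problem splits over $w$. The part belonging to $w$ consists of $t-1$ paths, $\theta$ end rows and the extra column $(d,(a_1,w))$. With $D=(t-1)(d-1)t$, it has $D+\theta$ dots and column mass $D+\Sigma_{a,w}(P)$.

The smaller of these two amounts can be moved at zero cost. To see this, let each group of $t$ link rows on the path of $x$ send $[P(x)]$ to its earlier column and $t-[P(x)]$ to its later column. This fills every column of the path except the last, where room $[P(x)]$ remains. The end rows can then use all remaining room, which totals $\Sigma_{a,w}(P)$. Consequently,
$$\ell_{OT}(\mathbf z_a,y(P))=1-\frac{t^{d-1}D}m-\frac1m\sum_w\min\big(\theta,\Sigma_{a,w}(P)\big).\tag{8}$$

*The learning problem.* The images are the polynomials $Q\in\mathcal P$. Let $f_P(Q)=y(P+Q)$ and $\mathcal F=\{f_P:P\in\mathcal P\}$. Let $\mathcal H$ consist of all coordinate functions of members of $\mathcal F$. It has at most $2t^{d+1}+2$ elements, takes values in $[0,t]$, and contains the constants $0$ and $t$. By (F3),
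$$0<\sup_SR_S(\mathcal H)\le C_d\,t^{1-d/2}\sqrt{\log t}.\tag{9}$$

Draw $\omega\in\mathbb F_t^A$ uniformly. Let $\mathcal D_\omega$ choose $a\in A$ uniformly, choose $Q$ uniformly subject to $Q(a)=\omega_a$, and output $(Q,\mathbf z_a)$. The values of $P$ on $A$ can be prescribed freely, so (8) gives
$$\mathcal E_{OT}(f_P)=\frac{t^{d-1}}{m|A|}\sum_{a\in A}\Big(\max_cg(c)-g\big(P(a)+\omega_a\big)\Big).$$
At least half of the points $a$ are not drawn in the sample. For each of them, $\omega_a$ is uniform given the sample and the output of the rule. By (7), some $\omega$ has $\mathbb E\,\mathcal E_{OT}(\hat f)\ge t^{d-3}/(8m)$. With (9), this gives
$$\frac{m\,\mathbb E\,\mathcal E_{OT}(\hat f)}{\sup_SR_S(\mathcal H)}\ \ge\ c_d\,\frac{t^{3d/2-4}}{\sqrt{\log t}}.$$
Finally, $n\le2dt^{d+2}$ and
$$\frac{3d/2-4}{d+2}=\frac32-\frac7{d+2}>\frac32-\gamma.$$
So the ratio exceeds $n^{3/2-\gamma}$ for all large primes $t$. ∎
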